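# On the nonlinear transient growth of Nesterov's accelerated method started from rest

Claude

*Autonomous unpublished manuscript*

*Abstract*— **When started from rest, Nesterov's accelerated method has no transient growth on quadratic problems. On general smooth strongly convex problems with condition number $\kappa$, its error can grow by a factor of order $\sqrt\kappa$. We ask how far from quadratic the objective must be for this growth to appear. Let $\kappa_r$ be the variation of the Hessian over the initial distance $r$ to the minimizer, divided by the strong convexity parameter. For every concave modulus of continuity of the Hessian, we prove that the worst-case growth equals $1+\min\{\kappa_r,\ \kappa_r^{1/3}\kappa^{1/6}\}$ up to universal constants. For Lipschitz Hessians this order is attained in the plane, whereas scalar problems only attain $1+\sqrt{\kappa_r}$. As a consequence, adding a convex quadratic penalty to an objective can square its worst-case transient growth, and no penalty, however stiff, can do more.**

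*Index Terms*— **Convex optimization, Hessian continuity, Lyapunov functions, Nesterov's accelerated method, Nonlinear transient growth.**

## I. Introduction

The fast convergence of Nesterov's method [1] comes with a non-monotone response. Samuelson, Mohammadi, and Jovanović [2] showed that the distance to the minimizer can be amplified by a factor of order $\sqrt\kappa$, and by no more than $\sqrt{5\kappa}$. Their lower bound uses a quadratic objective and a large initial velocity. In practice the method is usually started from rest, and then quadratic problems show no growth at all [3, Theorem 3 and Lemma 6]. Growth from rest is therefore a nonlinear effect. For a smooth objective it should depend on the amplitude of the initial error, as it does in the nonlinear nonmodal theory of fluid flows [4]. Bounds in terms of $\kappa$ alone are invariant under scaling and cannot describe this dependence.

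In this paper, we determine the dependence up to universal constants. For objectives with a Lipschitz Hessian, the worst-case gain is bounded at small amplitudes. It then grows linearly with the amplitude, then as its cube root, and finally saturates at $\sqrt\kappa$. The cause is a transfer of energy from fast oscillations to a direction of low curvature. We prove the upper bound with a Lyapunov function that discounts stiff directions, and we match it with explicit examples.

Earlier bounds for general strongly convex problems include $\sqrt{\kappa+1}$ from rest [1] and $\sqrt{3\kappa+4\kappa/(\kappa-1)}$ for arbitrary initial conditions [3]. Non-asymptotic distance bounds for quadratics appear in [5]. Reference [6] computes finite-horizon bounds by semidefinite programming and observes growth from rest that increases with $\kappa$, and [7] determines the exact asymptotic rate. None of these results quantifies the departure from a quadratic. Continuity of the Hessian is used to obtain asymptotic or local rates in [8], [9]. Closest to our question is [10], which finds the order of the attraction radius of the heavy-ball method under a Hölder Hessian, with the curvature bounds held fixed. Our bounds concern the size of the peak, and they are uniform in both the amplitude and the condition number.

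Section II formulates the question and Section III answers it. Sections IV and V establish the lower and upper bounds, respectively. Section VI concludes, and the Appendix contains the proofs.

## II. Motivation and background

Let $\mathcal F_m^L$ be the set of $m$-strongly convex functions with $L$-Lipschitz gradient, and let $\kappa:=L/m$. We minimize $f\in\mathcal F_m^L$ by Nesterov's method with its conventional parameters,

$$y^t=x^t+\beta(x^t-x^{t-1}),\qquad x^{t+1}=y^t-\tfrac1L\nabla f(y^t),\qquad \beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\tag{1}$$

The error is $z^t:=x^t-x^\star$, where $x^\star$ is the minimizer. The method starts *from rest* if $x^{-1}=x^0$. In that case the classical guarantee [1] reads

$$\|z^t\|\le\sqrt{\kappa+1}\,\big(1-1/\sqrt\kappa\big)^{t/2}\,\|z^0\|.\tag{2}$$

To measure the departure from a quadratic, fix a nondecreasing concave function $\omega\colon[0,\infty)\to[0,\infty)$. Let $\mathcal F_m^L(\omega)$ consist of the twice continuously differentiable $f\in\mathcal F_m^L$ such that

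$$\|\nabla^2f(x)-\nabla^2f(x')\|\le\omega(\|x-x'\|)\quad\text{for all }x,x'.$$

The choice $\omega=0$ gives quadratics, $\omega(s)=Ms$ gives Lipschitz Hessians, and $\omega\equiv L$ gives all twice continuously differentiable members of $\mathcal F_m^L$.

For an amplitude $r>0$ and a relative initial speed $\nu\in[0,2]$, define

$$J_n:=\sup\frac{\|z^t\|}{r},\qquad J:=\sup_n J_n.$$

The first supremum is over $t\ge0$, functions $f\in\mathcal F_m^L(\omega)$ on $\mathbb R^n$, and initial conditions with $\|z^0\|\le r$ and $\|x^0-x^{-1}\|\le\nu r$. Our main interest is in $\nu=0$. The value $\nu=2$ allows every initial pair in the ball of radius $r$, as in [2]. The relevant measure of nonlinearity is

$$\kappa_r:=\min\{\omega(r),L\}/m\in[0,\kappa].$$

*Notation:* Vectors carry the Euclidean norm and matrices the induced norm. The letters $c,C$ denote positive universal constants that may change between occurrences. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are also universal.

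## III. Main result

**Theorem 1:** For all $m,L,\omega,r,\nu$ as above, $c\,\Gamma\le J\le C\,\Gamma$, where

$$\Gamma:=1+\nu\sqrt\kappa+\min\big\{\kappa_r,\ \kappa_r^{1/3}\kappa^{1/6}\big\}.$$

Moreover, every trajectory in the definition of $J$ satisfies

$$\|z^t\|\le C\,\Gamma\,\mathrm e^{-t/(4\sqrt\kappa)}\,r,\qquad t\ge0.\tag{3}$$

The term $\nu\sqrt\kappa$ is the linear growth found in [2], and the last term is the nonlinear growth. From rest, the prefactor in (2) has the correct order only if $\kappa_r$ is comparable to $\kappa$. For fixed $\kappa_r$, estimate (3) gives accelerated convergence from rest with a prefactor that stays bounded as $\kappa\to\infty$.

Linear growth is visible on scalar problems. The full nonlinear growth requires interaction between coordinates.

**Theorem 2:** If $\omega(s)=Ms$, then $J_2=\Theta(\Gamma)$. For $\nu=0$ and every $\omega$, we have $J_1=\Theta(1+\sqrt{\kappa_r})$.

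| Initial distance | $n=1$ | $n\ge2$ |
|---|---|---|
| $r\le m/M$ | $1$ | $1$ |
| $m/M\le r\le\kappa^{1/4}m/M$ | $(Mr/m)^{1/2}$ | $Mr/m$ |
| $\kappa^{1/4}m/M\le r\le L/M$ | $(Mr/m)^{1/2}$ | $(Mr/m)^{1/3}\kappa^{1/6}$ |
| $r\ge L/M$ | $\sqrt\kappa$ | $\sqrt\kappa$ |

TABLE I: Order of the worst-case growth from rest for objectives with an $M$-Lipschitz Hessian.

One motivation in [2] is the use of a few accelerated iterations inside ADMM. The subproblems there are sums of a fixed function and a quadratic penalty.

**Corollary 1:** Let $f=f_0+q\in\mathcal F_m^L$, where $q$ is a convex quadratic and $f_0\in\mathcal F_m^{L_0}$ is twice continuously differentiable. Let $\kappa_0:=L_0/m$. From rest,

$$\|z^t\|\le C\kappa_0\,\mathrm e^{-t/(4\sqrt\kappa)}\,\|z^0\|.$$

Whenever $\kappa\ge\kappa_0^4$, some problem of this form has a trajectory from rest with $\sup_t\|z^t\|\ge c\,\kappa_0\|z^0\|>0$.

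For $f_0$ alone, the worst-case growth is $\Theta(\sqrt{\kappa_0})$ by (2) and Theorem 2. Thus a penalty can square the growth, although it causes none by itself.

*Normalization:* In the proofs we replace $f$ by $(f(x^\star+rx)-f(x^\star))/(Lr^2)$. Then $L=r=1$, $x^\star=0$, and $f(0)=0$. Set

$$\sigma:=1/\sqrt\kappa,\qquad\delta:=\kappa_r/\kappa\le1,\qquad\theta_\star:=\min\{\delta/\sigma,\ \delta^{1/3}\},$$

so that $m=\sigma^2$ and

$$\theta_\star\max\{\sigma,\theta_\star^2\}=\delta,\qquad\sigma\Gamma=\sigma+\nu+\theta_\star.\tag{4}$$

Concavity and monotonicity give $\omega(r)\min\{1,s\}\le\omega(sr)\le\omega(r)\max\{1,s\}$. Every function in the normalized class therefore satisfies

$$\|\nabla^2f(x)-\nabla^2f(x')\|\le\delta\max\{1,\|x-x'\|\}.\tag{5}$$

Conversely, $f\in\mathcal F_{\sigma^2}^1$ belongs to the class if (5) holds with $\min$ in place of $\max$.

With $w^t:=x^t-(1-\sigma)x^{t-1}$, method (1) becomes the map $(x^+,w^+)=\mathcal N_f(x,w)$ given by

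$$\begin{aligned}y&=(x+w)/(1+\sigma),\\ w^+&=(1-\sigma)w+\sigma^2y-\nabla f(y),\\ x^+&=y-\nabla f(y)=(1-\sigma)x+w^+.\end{aligned}\tag{6}$$

The exponents in Theorem 1 have the following informal explanation. A mode of frequency $\theta$ and unit amplitude holds energy of order $\theta^2$ and lives for about $1/\max\{\sigma,\theta^2\}$ iterations. During that time it can exert a force of order $\delta$ on other modes. The speed that it can impart is thus $\min\{\theta,\ \delta/\max\{\sigma,\theta^2\}\}$, which is largest at $\theta=\theta_\star$. A direction of curvature $\sigma^2$ retains this speed for about $1/\sigma$ iterations.

## IV. A lower bound: Energy transfer between modes

Each of our examples delivers an impulse to a coordinate of low curvature. The first lemma converts that impulse into distance.

**Lemma 1:** Let $\sigma\le1/2$. Let $\zeta$ be a coordinate of $x$ such that $F(x):=\sigma^2\zeta-\partial_\zeta f(x)\ge0$ for all $x$. For a positive integer $T\le1/\sigma$, set $F_t:=F(y^t)$ and $S:=\sum_{t=0}^{T-1}F_t$. From rest,

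$$\sup_t\|x^t\|\ge\frac{S}{16\sigma}-|\zeta^0|.$$

*Proof:* See Appendix A. ∎

We call $f\in\mathcal F_{\sigma^2}^1$ *admissible* if $f=f_0+q$, where $q$ is a convex quadratic, $\nabla^2f_0$ is $\delta$-Lipschitz, and

$$\sigma^2I\preceq\nabla^2f_0\preceq(\sigma^2+\delta)I.$$

An admissible function satisfies (5) with $\min$ in place of $\max$. It therefore belongs to the class for every modulus with the given value of $\delta$. In the next three statements, the minimizer is the origin and the method starts from rest at a suitable unit vector.

**Proposition 1:** There is an admissible function on $\mathbb R$ for which $\sup_t|x^t|\ge c\sqrt\delta/\sigma$.

*Proof:* See Appendix A. ∎

**Proposition 2:** There is a function $f\in\mathcal F_{\sigma^2}^1$ on $\mathbb R^2$ with a $\delta$-Lipschitz Hessian for which $\sup_t\|x^t\|\ge c\,\theta_\star/\sigma$.

*Proof:* See Appendix B. ∎

The planar example is a valley that widens slowly. Oscillations across the valley push the iterate along it, an effect known in constrained mechanics [11]. However, the Hessian changes by much more than $\delta$ along the valley, so general moduli need a different construction.

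**Proposition 3:** There is an admissible function, in dimension at most $2/\sigma+1$, for which $\sup_t\|x^t\|\ge c\,\theta_\star/\sigma$.

*Proof:* See Appendix C. ∎

Here a group of fast modes acts as a clock and triggers a sequence of small kicks on a group of slower modes. As in a matched filter [12], the kicks combine into a sharp pulse at a prescribed time, and this pulse strikes the coordinate $\zeta$. Building an objective step by step along a trajectory is a device also used in [13], to prove instability.

These results give the lower bounds in Section III. Clearly $J_n\ge1$, and appending idle coordinates shows that $J_n$ is nondecreasing in $n$. For $f(x)=\sigma^2x^2/2$, $x^0=0$, and $x^{-1}=-\nu$, we have $x^t=\nu t(1-\sigma)^{t+1}$, which is the mechanism of [2]. Taking $t=\lfloor1/\sigma\rfloor$ gives $J_1\ge\nu/(16\sigma)$ for $\sigma\le1/2$. For larger $\sigma$, the same bound follows from $J_1\ge1$. By (4), Propositions 1–3 now yield the lower bounds in Theorems 1 and 2.

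For Corollary 1, apply Proposition 3 with $\delta=(\kappa_0-1)/\kappa$. When $\kappa\ge\kappa_0^4$, we have $\theta_\star/\sigma=\kappa_0-1$, and the growth is in any case at least one.

## V. An upper bound: A filtered Lyapunov function

We begin with the classical energy

$$E(x,w):=f(x)+\tfrac12\|w\|^2.$$

Its decay is standard; see, e.g., [14]. We retain two dissipation terms that are usually discarded.

**Lemma 2:** For $f\in\mathcal F_{\sigma^2}^1$, one step of (6) satisfies

$$E(x^+,w^+)\le(1-\sigma)\big(E(x,w)-D\big)-\tfrac12\|\nabla f(x^+)\|^2,$$

where $D:=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge0$.

*Proof:* See Appendix D. ∎

Like the Lyapunov functions in [2], [3], the energy $E$ contains $f(x)$. It counts all the energy in stiff directions, whether or not that energy can reach a flat direction. To discount this energy, we introduce a cutoff frequency $\theta\in[\sigma,1]$, an auxiliary point $p$, and a matrix $\sigma^2I\preceq H\preceq I$. Define $R=R(x,w;p,H)\ge0$ by

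$$R^2:=\frac{2f(p)}{\theta^2}+\|x-p\|^2+\big\langle w,(H+\theta^2I)^{-1}w\big\rangle.\tag{7}$$

Minimizing the first two terms over $p$ gives a multiple of a Moreau envelope of $f$. Modes slower than $\theta$ are thus measured by their energy, and faster modes by their amplitude. This is in the spirit of the high–low splitting and modified energies used for dispersive equations [15], [16].

The next two lemmas assume that

$$\|\nabla^2f(\xi)-H\|\le\eta\quad\text{whenever }\|\xi-p\|\le3R.\tag{8}$$

**Lemma 3:** Under (8), there is a point $p^+$ with $\|p^+-p\|\le2\theta R$ such that

$$R(x^+,w^+;p^+,H)\le\big(\sqrt{1-\sigma}+2\eta/\theta\big)R.$$

**Lemma 4:** Under (8) with $\eta\le\theta^2$,

$$E(x,w)\le69\,\theta^2R^2+9R\sqrt{2D+\|\nabla f(x)\|^2}.$$

*Proof:* Both lemmas are proved in Appendix D. ∎

By Lemma 3, the point $p$ moves slowly, so $H$ needs updating only once every $1/\theta$ iterations. By Lemma 4, energy far above $\theta^2R^2$ forces strong dissipation. Together they give the following estimate.

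**Proposition 4:** Let $f\in\mathcal F_{\sigma^2}^1$ satisfy (5), and let $\|x^0\|\le1$ and $\|x^0-x^{-1}\|\le\nu$. Then

$$\|x^t\|\le C\,\frac{\sigma+\nu+\theta_\star}{\sigma}\,\mathrm e^{-\sigma t/4}.$$

If $n=1$ and $\nu=0$, then also $|x^t|\le\max\{2,\sqrt{11\delta}/\sigma\}$.

*Proof:* See Appendix E. ∎

By (4), this completes the proofs of Theorems 1 and 2. The upper bound in Corollary 1 is (3) for the constant modulus $\omega\equiv L_0-m$.

## VI. Concluding remarks

We have determined the order of the worst-case transient growth of Nesterov's method as a function of the initial amplitude, the initial speed, the condition number, and the modulus of continuity of the Hessian. The modulus matters only through its value at the initial distance. Our universal constants are far apart, and we have not tried to optimize them. It remains open whether a fixed dimension suffices for every modulus, and what the corresponding law is for other choices of stepsize and momentum.

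## Appendix

### A. Proofs of Lemma 1 and Proposition 1

Write $w_\zeta$ and $y_\zeta$ for the $\zeta$-components of $w$ and $y$. By (6),

$$w_\zeta^{t+1}=(1-\sigma)w_\zeta^t+F_t,\qquad\zeta^{t+1}=(1-\sigma)\zeta^t+w_\zeta^{t+1}.$$

From rest, $w_\zeta^0=\sigma\zeta^0$, and therefore

$$\zeta^t=(1+\sigma t)(1-\sigma)^t\zeta^0+\sum_{s<t}(t-s)(1-\sigma)^{t-s-1}F_s.\tag{9}$$

Take $t=2\lfloor1/\sigma\rfloor$. Then $t-s\ge1/\sigma$ for $s<T$, while $(1-\sigma)^t\ge1/16$ and $(1+\sigma t)(1-\sigma)^t\le1$. This proves Lemma 1. For later use, note that the coefficient of $F_s$ in $y_\zeta^t$ lies in $[0,t-s+1]$.

For Proposition 1, let $W$ be the function with

$$W(0)=W'(0)=0,\qquad W''(s)=\min\{1,\max\{s,0\}\}.\tag{10}$$

We may assume $\sqrt\delta\ge8\sigma$. Otherwise the initial point already proves the claim, with $f(x)=\sigma^2x^2/2$. The function

$$f(x)=\tfrac12\sigma^2x^2+\tfrac12\delta\,W(-x)$$

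is admissible, and $F(x)=\tfrac12\delta W'(-x)\ge0$.

Start from rest at $-1$ and let $T:=\lceil1/\sqrt\delta\rceil\le2/\sqrt\delta$, so that $\sigma T\le1/4$. For $t<T$,

$$y^t\le-(1-\sigma)^t+TS\le-\tfrac34+TS.$$

If $TS\ge1/4$, then $S\ge\sqrt\delta/8$. Otherwise $y^t\le-1/2$ and $F_t\ge\delta/16$ for all $t<T$, so $S\ge\sqrt\delta/16$. Lemma 1 gives $\sup_t|x^t|\ge\max\{1,\ \sqrt\delta/(256\sigma)-1\}$, which proves the claim. ∎

### B. Proof of Proposition 2

Let $\theta:=\theta_\star/800\le1/800$. As above, we may assume $\theta\ge800\sigma$. Set

$$T:=\Big\lfloor\frac1{20\max\{\sigma,\theta^2\}}\Big\rfloor\ge\frac1{40\max\{\sigma,\theta^2\}},\qquad\ell:=\theta T\ge20.$$

*The objective.* On $\mathbb R^2$, define

$$\chi(X):=\begin{cases}(3+6\|X\|^2-\|X\|^4)/8,&\|X\|\le1,\\ \|X\|,&\|X\|\ge1.\end{cases}$$

The Hessians of the two pieces are $\tfrac12(3-\|X\|^2)I-XX^\top$ and $\|X\|^{-1}I-\|X\|^{-3}XX^\top$. The pieces agree to second order on the unit circle. It follows that $\|\nabla\chi\|\le1$, that $0\preceq\nabla^2\chi\preceq\frac32I$, and that $\nabla^2\chi$ is $3$-Lipschitz.

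With $X:=(x_1/\ell,\ 1+x_2/\ell)$, let

$$f(x):=\tfrac12\sigma^2\|x\|^2+U(x),\qquad U(x):=\theta^2\ell^2\big(\chi(X)-X_2\big).$$

Then $f\in\mathcal F_{\sigma^2}^{2\theta^2}\subset\mathcal F_{\sigma^2}^1$, and its minimizer is $0$. By (4), its Hessian has Lipschitz constant at most

$$3\theta^2/\ell\le120\,\theta\max\{\sigma,\theta^2\}\le\delta.$$

Moreover, $F=-\partial_2U\ge0$ everywhere. On the half-plane $x_2\ge0$,

$$U=\frac{\theta^2x_1^2}{\|X\|+X_2},\qquad\partial_1U=\frac{\theta^2x_1}{\|X\|},\qquad F=\frac{U}{\ell\|X\|}.\tag{11}$$

Start from rest at $(1,0)$, and let $v^t:=x^t-x^{t-1}$. By Appendix A, all $x^t$ and $y^t$ lie in this half-plane. For $t\le T$, both $w_2^t$ and $\sigma x_2^t$ lie in $[0,S]$. Hence $|v_2^t|=|w_2^t-\sigma x_2^{t-1}|\le S$.

*The energy persists until time $T$.* Let $\mathcal E:=f(x)+\frac12\|v\|^2$ and $g:=\nabla f(y)$. Convexity and smoothness give

$$\begin{aligned}-\|g\|^2&\le f(x^+)-f(y)\le-\tfrac12\|g\|^2,\\ -\theta^2\|v\|^2&\le f(y)-f(x)-\beta\langle g,v\rangle\le0.\end{aligned}$$

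Also $\|g\|\le2\theta\sqrt{f(x)}+2\theta^2\|v\|$, so $\|g\|^2\le8\theta^2\mathcal E$. Using $v^+=\beta v-g$ and $\beta^2\ge1-4\sigma$, we obtain

$$(1-4\sigma-6\theta^2)\,\mathcal E\le\mathcal E^+\le\mathcal E.$$

Since $0.4\,\theta^2\le\mathcal E_0\le\theta^2$ and $T(4\sigma+6\theta^2)\le1/2$,

$$0.4\,\theta^2\le2\mathcal E_t\le2\theta^2,\qquad0\le t\le T.\tag{12}$$

In particular $\|v^t\|\le\sqrt2\,\theta$. The points $x^0,\dots,x^T$ and $y^0,\dots,y^{T-1}$ thus have norm at most $1+\sqrt2\,\ell\le2\ell$, and $1\le\|X\|\le3$ at these points. By (11) and (12),

$$(x_1^t)^2\le6\quad(t\le T),\qquad S\ge\frac{\theta A}{18},\qquad\text{where }A:=\frac1T\sum_{t<T}(y_1^t)^2.\tag{13}$$

*The impulse is large.* By (11), $x_1^{t+1}=(1-\mu_t)y_1^t$ with $0\le\mu_t\le2\theta^2$. Together with $x_1^0=y_1^0$, this gives

$$\sum_{t=1}^T(x_1^t)^2\le TA,\qquad\sum_{t<T}|x_1^ty_1^t|\le2TA.$$

Sum the identity $(v_1^{t+1})^2=x_1^{t+1}v_1^{t+1}-\beta x_1^tv_1^t+\mu_tx_1^ty_1^t$ over $t<T$. Since $v^0=0$ and $1-\beta\le2\sigma$,

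$$\sum_{t=1}^T(v_1^t)^2\le(1+2\sigma T)\sqrt{12}\,\theta+4\theta^2TA\le4\theta+4\theta^2TA.$$

On the other hand, $2\mathcal E_t\le2\theta^2(x_1^t)^2+(v_1^t)^2+2S^2$. Averaging over $t=1,\dots,T$ and using (12) and (13) yields

$$0.4\le6A+4/\ell+2(S/\theta)^2\le108\,S/\theta+0.2+2(S/\theta)^2.$$

Hence $S\ge\theta/600$, and Lemma 1 completes the proof. ∎

### C. Proof of Proposition 3

Write $\theta:=\theta_\star$. Let $\varepsilon>0$ be a sufficiently small universal constant. Until the last sentence of the proof, all other constants are independent of $\varepsilon$. If $\sqrt\delta\ge\varepsilon^2\theta$, the claim follows from Proposition 1. Otherwise, (4) gives $\sigma\le\varepsilon^2\sqrt\delta$ and $\theta\le\varepsilon^4$. Set

$$\lambda:=\sqrt\delta/3,\qquad T:=\lfloor\varepsilon\theta/\delta\rfloor\le1/\sigma,\qquad\gamma:=c_1\lambda^2,$$

where $c_1$ is chosen in Step 2. Then $\gamma T=\Theta(\varepsilon\theta)$, and

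$$\sigma T,\quad\theta^2T,\quad\theta,\quad\sigma/\lambda,\quad\lambda/\theta,\quad1/(\lambda T)\quad\text{are all }O(\varepsilon).\tag{14}$$

*Step 1: Linear modes.* For $\alpha\in[\lambda,2\theta]$, let

$$\mu(\alpha):=\sigma^2+(1-\sigma^2)\sin^2\alpha,\qquad\rho:=(1-\sigma)\cos\alpha.$$

The scalar recursion $x^{t+1}=(1-\mu(\alpha))y^t+e^t$, with $y^t$ as in (1), has characteristic roots $\rho\,\mathrm e^{\pm\mathrm i\alpha}$. Its solution from rest is

$$x^t=\rho^t\big(\cos t\alpha+\sigma\cot\alpha\,\sin t\alpha\big)x^0+\sum_{s<t}\rho^{t-s-1}\,\frac{\sin((t-s)\alpha)}{\sin\alpha}\,e^s.$$

By (14), for $0\le t\le T$,

$$y^t=\big(\cos t\alpha+O(\varepsilon)\big)x^0+\frac1\alpha\sum_{s<t}\big(\sin((t-s)\alpha)+O(\varepsilon)\big)e^s.\tag{15}$$

Since $1-\rho=O(\alpha)$, the coefficient of each $e^s$ in $y^{t+1}-y^t$ is $O(1)$. For a diagonal system of such modes, the same statements hold with diagonal error matrices whose norms have the indicated orders.

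Let $\xi_i:=1+i/T$ for $i=1,\dots,T$. Define vectors $\mathrm{Cos}(s),\mathrm{Sin}(s)\in\mathbb R^T$ with entries $T^{-1/2}\cos(\xi_is)$ and $T^{-1/2}\sin(\xi_is)$. Both have norm at most one and are $2$-Lipschitz in $s$. With $K(s):=\frac1T\sum_i\cos(\xi_is)$,

$$\begin{aligned}2\langle\mathrm{Cos}(s),\mathrm{Cos}(s')\rangle&=K(s-s')+K(s+s'),\\ 2\langle\mathrm{Sin}(s),\mathrm{Sin}(s')\rangle&=K(s-s')-K(s+s').\end{aligned}$$

The inequality $\cos u\ge1-u^2/2$ and summation of a geometric series give

$$1-2s^2\le K(s),\qquad|K(s)|\le\pi/|s|\quad\text{for }0<|s|\le\pi T.\tag{16}$$

All arguments of $K$ below have modulus at most $2\theta T\le\pi T$.

*Step 2: The objective.* Let $j$ range over the positive integers with $100j+50\le\theta T/2$. There are $\Theta(\theta T)$ of them. Define

$$I_j:=\{t\in\mathbb Z:|\theta t-100j|<50\},\qquad t_j:=\min I_j,$$

$$a_j:=\mathrm{Cos}(100j),\qquad u_j:=\mathrm{Sin}\big(\lambda(T-t_j)\big).$$

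The windows $I_j$ are disjoint and lie in $[0,T/2)$. By (16), $\|a_j\|^2\ge0.49$. If $0\le s\le\theta T$ and $|s-100j|\ge50$, then $2|\langle\mathrm{Cos}(s),a_j\rangle|\le\pi/50+\pi/100<0.1$, and hence

$$\|\mathrm{Cos}(s)-a_j\|>1/2.\tag{17}$$

Let $\varphi(a)\in[0,1]$ be a fixed smooth function of $\|a\|^2$ that equals one for $\|a\|\le1/8$ and vanishes for $\|a\|\ge1/4$. For phases $\tau_j$ to be chosen, set

$$h(a,b):=-\gamma\sum_j\varphi(a-a_j)\sin\big(\langle u_j,b\rangle-\tau_j\big),\qquad a,b\in\mathbb R^T.$$

By (17), the summands have disjoint supports. The first three derivatives of $h$ therefore have operator norm $O(\gamma)$, uniformly in the dimension and the phases. Fix $c_1$ so that the second and third have norm at most $\lambda^2/2$.

Let $Q_a:=\mathrm{diag}(\mu(\theta\xi_i))$ and $Q_b:=\mathrm{diag}(\mu(\lambda\xi_i))$. Let $d\in\mathbb R^T$ have entries $\xi_i/(2\sqrt T)$, so that $\|d\|\le1$. For $B>0$ to be chosen and $W$ from (10), define

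$$\begin{aligned}f(a,b,\zeta):={}&\tfrac12\langle a,Q_aa\rangle+\tfrac12\langle b,Q_bb\rangle+\tfrac12\sigma^2\zeta^2+h(a,b)\\&+\lambda^2W\big(\langle d,b\rangle-\zeta-B/4\big).\end{aligned}$$

We call the last term the *wall*. Both $h$ and the wall vanish near the origin, so $\nabla f(0)=0$.

To check admissibility, take the convex quadratic $q:=\frac12\langle a,(Q_a-Q_b)a\rangle$ and let $f_0:=f-q$. Since $\frac12\lambda^2I\preceq Q_b-\sigma^2I\preceq4\lambda^2I$, and $h$ does not involve $\zeta$,

$$0\preceq\nabla^2f_0-\sigma^2I\preceq\big(4+\tfrac12+2\big)\lambda^2I\preceq\delta I.$$

The Lipschitz constant of $\nabla^2f_0$ is at most $(\frac12+2^{3/2})\lambda^2\le\delta$. Finally, $\nabla^2f\preceq(\sigma^2+\delta+4\theta^2)I\preceq I$. Thus $f$ is admissible.

*Step 3: The clock.* Start from rest at the unit vector $(\mathrm{Cos}(0),0,0)$. The input to the $a$-block is $-\nabla_ah=O(\gamma)$. For any phases, with or without the wall, (15) gives

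$$\|y_a^t-\mathrm{Cos}(\theta t)\|=O(\varepsilon+\gamma T/\theta)\le1/16,\qquad0\le t\le T.$$

By (17), up to time $T$ the $j$th summand of $h$ acts only at times in $I_j$. Also, $\varphi(y_a^t-a_j)=1$ when $|\theta t-100j|\le1/32$, which holds at $\Theta(1/\theta)$ of these times.

Consider first the system without the wall. The point $y^{t_j}$ depends only on $\tau_1,\dots,\tau_{j-1}$, so we may define recursively $\tau_j:=\langle u_j,y_b^{t_j}\rangle$. By Step 1, $y_b^t$ moves by $O(\gamma T)$ per iteration, and hence by $O(\varepsilon)$ during a window. The input to the $b$-block at time $s\in I_j$ is therefore

$$\gamma p_su_j,\qquad p_s:=\varphi(y_a^s-a_j)\cos\big(\langle u_j,y_b^s\rangle-\tau_j\big)\in[0,1],$$

and $p_s\ge1/2$ whenever the first factor equals one. Set $p_s:=0$ outside the windows, and choose

$$B:=\frac{\gamma}{4\lambda}\sum_sp_s.$$

Since $\sum_sp_s\ge cT$, we have

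$$\lambda B\ge c\,\gamma T\ge c\,\varepsilon\theta,\qquad B\ge c\,\lambda T\ge4.\tag{18}$$

*Step 4: The pulse.* For $s\in I_j$, we have $\|u_j-\mathrm{Sin}(\lambda(T-s))\|=O(\lambda/\theta)=O(\varepsilon)$. Still without the wall, (15) gives, for $t\le T$,

$$\langle d,y_b^t\rangle=\frac{\gamma}{4\lambda}\sum_{s<t}p_s\Big[K\big(\lambda(T-t)\big)-K\big(\lambda(T+t-2s)\big)+O(\varepsilon)\Big].$$

If $s<t$ and $p_s\ne0$, then $T+t-2s\ge T/2$. The second kernel is then $O(\varepsilon)$ by (14) and (16). For $t\ge T/2$, the sum contains every nonzero $p_s$. Applying (16) to the first kernel, we find

$$\begin{aligned}\langle d,y_b^t\rangle&\le B/4&&\text{if }T-t\ge20/\lambda,\\ \langle d,y_b^t\rangle&\ge3B/4&&\text{if }0\le T-t\le1/(4\lambda).\end{aligned}\tag{19}$$

*Step 5: The impact.* Now restore the wall. It exerts the force

$$F_t=\lambda^2W'\big(\langle d,y_b^t\rangle-y_\zeta^t-B/4\big)\ge0$$

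on $\zeta$, and the force $-F_td$ on $b$. By (19) and induction, $F_t=0$ and the trajectory is unchanged for $t\le T-20/\lambda$. This range contains all the windows. By Step 3, the inputs due to $h$ up to time $T$ are thus unchanged as well.

Let $S:=\sum_{t<T}F_t$. For $t<T$, the wall changes $\langle d,y_b^t\rangle$ by $O(S/\lambda)$, by (15). It changes $y_\zeta^t$ by at most $(20/\lambda+1)S$, by Appendix A. So it changes the argument of $W'$ by at most $C_1S/\lambda$, for a universal $C_1$.

If $C_1S/\lambda\ge B/4$, then $S\ge\lambda B/(4C_1)$. Otherwise, by (19), the argument of $W'$ is at least $B/4\ge1$ during the last $\lfloor1/(4\lambda)\rfloor\ge1/(8\lambda)$ iterations before $T$. Since $W'(s)\ge s/2$ for $s\ge1$, we then have $S\ge\lambda B/64$.

In both cases, (18) gives $S\ge c\,\varepsilon\theta_\star$. As $\varepsilon$ is a universal constant, Lemma 1 completes the proof. ∎

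### D. Proofs of Lemmas 2–4

*Lemma 2.* Let $g:=\nabla f(y)$. For a convex function with $1$-Lipschitz gradient, [1, Theorem 2.1.5] gives

$$f(y)\ge f(x^+)+\langle\nabla f(x^+),y-x^+\rangle+\tfrac12\|g-\nabla f(x^+)\|^2.$$

Since $y-x^+=g$, this reads

$$f(x^+)\le f(y)-\tfrac12\|g\|^2-\tfrac12\|\nabla f(x^+)\|^2.$$

Next, $f(y)=f(x)+\langle g,y-x\rangle-D$, and strong convexity gives $f(y)\le\langle g,y\rangle-\frac12\sigma^2\|y\|^2$. Combine these with weights $1-\sigma$ and $\sigma$. With $\bar w:=y-(1-\sigma)x=(1-\sigma)w+\sigma^2y$, we get

$$f(y)\le(1-\sigma)(f(x)-D)+\langle g,\bar w\rangle-\tfrac12\sigma^3\|y\|^2.$$

Finally, $w^+=\bar w-g$, and convexity of the squared norm gives

$$\tfrac12\|w^+\|^2\le\tfrac12(1-\sigma)\|w\|^2+\tfrac12\sigma^3\|y\|^2-\langle g,\bar w\rangle+\tfrac12\|g\|^2.$$

Adding the last three displays proves the lemma. ∎

*A decomposition.* Diagonalizing $H$ shows that

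$$\big\langle w,(H+\theta^2I)^{-1}w\big\rangle=\min_{u+b=w}\big\{\theta^{-2}\|u\|^2+\langle b,H^{-1}b\rangle\big\}.\tag{20}$$

Let $(u,b)$ attain the minimum, and let $a:=x-p$. Then (7) becomes

$$R^2=2\theta^{-2}E(p,u)+\|a\|^2+\langle b,H^{-1}b\rangle.\tag{21}$$

In particular, since $H\preceq I$ and $\sigma\le\theta$,

$$\sigma^2\|p\|^2+\|u\|^2\le\theta^2R^2,\qquad\|a\|^2+\|b\|^2\le R^2,\qquad\sigma\|x\|\le2\theta R.\tag{22}$$

Write $y=y'+y''$, where $y':=(p+u)/(1+\sigma)$ and $y'':=(a+b)/(1+\sigma)$. By (22), $\|y'-p\|\le\sqrt2\,\theta R$ and $\|y''\|\le\sqrt2R$. Hence $x$, $y'$, and $y$ all lie in the ball in (8).

*Lemma 3.* Let $f_H(x):=\frac12\langle x,Hx\rangle$. We advance the slow part by the nonlinear map and the fast part by the linear map:

$$(p^+,u^+):=\mathcal N_f(p,u),\qquad(a^+,b^+):=\mathcal N_{f_H}(a,b).$$

Lemma 2 gives $E(p^+,u^+)\le(1-\sigma)E(p,u)$. The map $\mathcal N_{f_H}$ commutes with multiplication by $H^{-1/2}$. Applying Lemma 2 to $f_H$ at the state $(H^{-1/2}a,H^{-1/2}b)$ thus gives

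$$\|a^+\|^2+\langle b^+,H^{-1}b^+\rangle\le(1-\sigma)\big(\|a\|^2+\langle b,H^{-1}b\rangle\big).$$

By (8), the residual $e:=\nabla f(y)-\nabla f(y')-Hy''$ satisfies $\|e\|\le\sqrt2\,\eta R$. By (6),

$$x^+=p^++(a^+-e),\qquad w^+=(u^+-e)+b^+.$$

Use this decomposition of $w^+$ in (20). The triangle inequality and (21) yield

$$R(x^+,w^+;p^+,H)\le\sqrt{1-\sigma}\,R+\sqrt{1+\theta^{-2}}\,\|e\|\le\big(\sqrt{1-\sigma}+2\eta/\theta\big)R.$$

Finally, $p^+-p=u^+-\sigma p$, and both terms have norm at most $\theta R$. ∎

*Lemma 4.* Convexity gives

$$f(x)\le f(p)+\langle\nabla f(x),a\rangle\le\tfrac12\theta^2R^2+R\|\nabla f(x)\|.$$

Let $v:=y-x$, so that $(1+\sigma)v=u-\sigma x+b$. By (8) and Taylor's formula, $\langle v,Hv\rangle\le2D+\theta^2\|v\|^2$. Taking the inner product with $v$ and using (21) and (22), we obtain

$$\|v\|^2\le3\theta R\|v\|+R\sqrt{\langle v,Hv\rangle}\le4\theta R\|v\|+R\sqrt{2D}.$$

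Hence $\|v\|^2\le16\theta^2R^2+2R\sqrt{2D}$. Since $\|w\|\le2\|v\|+2\theta R$,

$$\tfrac12\|w\|^2\le68\,\theta^2R^2+8R\sqrt{2D}.$$

Adding the bound on $f(x)$ and applying the Cauchy–Schwarz inequality proves the lemma. ∎

### E. Proof of Proposition 4

Write $E_t:=E(x^t,w^t)$, and note that $\sigma^2\|x^t\|^2\le2E_t$ and $\|w^0\|\le\sigma+\nu$. Let $\bar\theta:=\sigma+\nu+100\,\theta_\star$. If $\bar\theta>1$, then $E_0\le\bar\theta^2$, and Lemma 2 proves the first claim.

Otherwise, let $k:=\lfloor1/\bar\theta\rfloor$ and $\theta:=1/k\in[\bar\theta,2\bar\theta]$. It suffices to prove $\sigma\|x^t\|\le C\theta\,\mathrm e^{-\sigma t/4}$. Since $\theta\ge100\,\theta_\star$, (4) gives

$$25\,\delta k\le\tfrac14\max\{\sigma,\theta^2\}.\tag{23}$$

*Propagation of $R$.* Starting from $p^0:=0$, we generate $p^t$ by Lemma 3 and set

$$H_t:=\nabla^2f\big(p^{k\lfloor t/k\rfloor}\big),\qquad R_t:=R(x^t,w^t;p^t,H_t).$$

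Initially, $R_0^2\le1+\|w^0\|^2/\theta^2\le2$.

Suppose that $R_0,\dots,R_t\le2$. Each step of $p$ so far has length at most $4\theta$. Hence $p^t$ is within distance $4$ of the point at which $H_t$ is evaluated. By (5), condition (8) holds at time $t$ with $\eta:=10\delta$. Lemma 3 then defines $p^{t+1}$, which is also within distance $4$ of that point, and this step multiplies $R$ by at most $\mathrm e^{-\sigma/2+2\eta k}$.

The matrix changes only when $k$ divides $t+1$. In that case $\|H_{t+1}-H_t\|\le\eta$ by (5), so

$$H_t+\theta^2I\preceq(1+\eta k^2)(H_{t+1}+\theta^2I).$$

By (7), the change multiplies $R$ by at most $\mathrm e^{\eta k^2/2}$. There are at most $t/k$ changes up to time $t$. Thus, provided that $R_s\le2$ for all $s<t$,

$$R_t\le\sqrt2\,\exp\big((25\,\delta k-\sigma/2)\,t\big).\tag{24}$$

*Case $\theta^2\le\sigma$.* By (23), (24), and induction, $R_t\le\sqrt2\,\mathrm e^{-\sigma t/4}$ for all $t$. The claim follows from (22).

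*Case $\theta^2>\sigma$.* The same induction gives

$$R_t\le\sqrt2\,\mathrm e^{1/4}\,\mathrm e^{-\sigma t/2}\le2\,\mathrm e^{-\sigma t/2},\qquad t\le k^2.$$

By (22), the claim holds for these times. For later times, we show that $E_{k^2}=O(\theta^2)$.

Since $\sigma<1$ and $E_t\ge0$, Lemma 2 implies

$$E_{t-1}-E_t\ge\tfrac12\|\nabla f(x^t)\|^2,\qquad E_t-E_{t+1}\ge D_t,$$

where $D_t$ is the value of $D$ at time $t$. By (23), $\eta\le\theta^2$. Lemma 4 therefore yields

$$E_t\le276\,\theta^2+18\sqrt{2(E_{t-1}-E_{t+1})},\qquad1\le t<k^2.$$

This inequality plays the role of Nash's inequality in heat kernel estimates [17]. Suppose that $E_{k^2}>552\,\theta^2$. As $E_t$ is nonincreasing, we get $E_{t-1}-E_{t+1}\ge E_{t+1}^2/2592$ for $1\le t<k^2$. Since $E_{t+1}\le E_0\le1$,

$$\frac1{E_{t+1}}-\frac1{E_{t-1}}\ge\frac1{2592+E_{t+1}}\ge\frac1{2593}.$$

Summing over odd $t$ gives $E_{2j}\le2593/(j+1)$ for $j=\lfloor k^2/2\rfloor$. Whether or not the supposition holds, we conclude that $E_{k^2}\le5186\,\theta^2$. Because $\sigma k^2<1$, Lemma 2 now gives

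$$\sigma^2\|x^t\|^2\le2E_{k^2}\,\mathrm e^{-\sigma(t-k^2)}\le C\theta^2\mathrm e^{-\sigma t},\qquad t\ge k^2.$$

This proves the first claim.

*Scalar problems.* Let $n=1$, $\nu=0$, and $\mu:=f''(0)\ge\sigma^2$. By Lemma 2 and (5),

$$f(x^t)\le E_0\le\tfrac12(\mu+\delta+\sigma^2)\le\mu+\delta/2.$$

If $\mu\ge5\delta$, then (5) gives $f(\pm2)\ge2(\mu-2\delta)>\mu+\delta/2$, so $|x^t|\le2$ by convexity. Otherwise, $\sigma^2|x^t|^2\le2f(x^t)\le11\delta$. ∎
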